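# Power and Validity of Likelihood-Free Frequentist Inference: A Short Proof via Three Independent Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a scientific model is available only as a simulator, both the test statistic and its critical values must be learned. The likelihood-free frequentist inference (LF2I) framework of Dalmasso, Masserano, Zhao, Izbicki and Lee provides guarantees for both steps. Its principal theorem bounds the probability that the learned BFF test and the exact Bayes factor test disagree, and hence bounds the loss of power. We prove this theorem with one chain of inequalities, obtained by running the experiment three times and selecting the run with the largest estimation error. The proof needs no auxiliary lemma. Under the same assumptions, it improves the rate from $B^{-\kappa/(4(\kappa+d))}$ to $B^{-\kappa/(3(\kappa+d))}$, which is best possible. We also show that the almost sure conclusion of the LF2I validity theorem is false as printed, and prove a corrected statement in one line.

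## 1. Introduction

A confidence set is useful to a scientist if it covers the true parameter at the stated level and excludes most false values. In likelihood-free inference, one can sample data $\mathcal D$ from a model $F_\theta$, $\theta\in\Theta$, but cannot evaluate its density. Dalmasso et al. [1] approach this problem by learning a test statistic from $B$ simulations, learning its critical values from $B'$ further simulations, and inverting the resulting tests. Their theory answers two questions.

**i) Are the tests valid?** The type I error approaches the nominal level as $B'$ grows [1, Theorems 1 and 2]. A version of this result already appears in [2].

**ii) How much power is lost by learning the statistic?** For the Bayes Frequentist Factor (BFF) statistic, the loss is controlled by the integrated squared error of the estimated odds [1, Theorems 5 and 6, Corollary 2]. This result concerns the statistic introduced in [1] and has the longest proof there. We take it as the main theorem.

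**Novelty and significance.** The published proof of ii) passes through three lemmas. It uses the Cauchy–Schwarz and Markov inequalities, a split into good and bad events, Jensen's inequality twice, a Taylor expansion, and an optimization over a free parameter.

Our proof uses none of these. If the two tests disagree in each of three independent trials, then the largest of the three estimation errors confines the other two exact statistics to a short interval around the cutoff. Writing down the probability of this event proves the theorem, with a better constant and a better rate (Section 3.2 and Appendix A). The moment inequality obtained along the way is due to Avikainen [3]. Our contribution is its proof by three trials and its use for LF2I. Section 5.1 compares the argument with the shortest earlier ones we know.

The published proof of i) is already only a few lines long, and we do not claim to shorten it appreciably. However, its almost sure conclusion does not follow from its hypothesis. We give a corrected statement in Section 3.1 and a counterexample to the printed one in Section 4.1.

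## 2. Likelihood-Free Tests via Odds Estimation

We work in the setting of [1, Section 4]. All functions are jointly measurable, and the data $\mathcal D$ are independent of the simulations used for training and calibration.

**Odds.** Let $\pi$ be a probability measure on $\Theta$, let $\mathbf X=\mathcal D$ denote the whole data set, and let $G=\int F_\theta\,d\pi(\theta)$, which is assumed to dominate every $F_\theta$. A training point consists of $\theta\sim\pi$, a fair coin $Y$, and a draw $\mathbf X$ from $F_\theta$ if $Y=1$ or from $G$ if $Y=0$. With $\eta(\mathbf x,\theta)=\mathbb P(Y=1\mid\mathbf x,\theta)$, Bayes' rule gives

$$
\mathbb O(\mathbf x;\theta):=\frac{\eta(\mathbf x,\theta)}{1-\eta(\mathbf x,\theta)}=\frac{dF_\theta}{dG}(\mathbf x). \tag{1}
$$

A classifier $\widehat\eta$, fitted to a training sample $\mathcal T$ of size $B$, yields estimated odds $\widehat{\mathbb O}=\widehat\eta/(1-\widehat\eta)$. Their loss is

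$$
L:=\iint\big(\widehat{\mathbb O}(\mathbf x;\theta)-\mathbb O(\mathbf x;\theta)\big)^2\,dG(\mathbf x)\,d\pi(\theta).
$$

**The BFF test.** For the null hypothesis $\theta=\theta_0$, the denominator $\int\mathbb O(\mathbf x;\theta)\,d\pi(\theta)$ of the Bayes factor equals one. The exact and learned statistics are therefore

$$
\tau(\mathcal D;\theta_0)=\mathbb O(\mathbf X;\theta_0),\qquad \widehat\tau(\mathcal D;\theta_0)=\widehat{\mathbb O}(\mathbf X;\theta_0).
$$

For a cutoff $c\in\mathbb R$, the corresponding tests are $\phi_{\theta_0}=\mathbb I(\tau(\mathcal D;\theta_0)<c)$ and $\widehat\phi_{\theta_0}=\mathbb I(\widehat\tau(\mathcal D;\theta_0)<c)$. These are the conventions under which the theorem is proved in [1] (see the proof of Lemma 2 there). Appendix B covers a biased coin and an estimated denominator.

**Critical values.** For an arbitrary statistic $\lambda(\mathcal D;\theta_0)$, let $F(\cdot\mid\theta_0)$ be its null distribution function. A quantile regression on $B'$ simulations provides an estimated distribution function $\widehat F_{B'}(\cdot\mid\theta_0)$, and the critical value is

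$$
C_{B'}:=\inf\{t:\widehat F_{B'}(t\mid\theta_0)\ge\alpha\},\qquad \alpha\in(0,1).
$$

## 3. Theoretical Guarantees

We first state the validity result and then the power result. The proofs are in Appendix A.

### 3.1. Critical Value Estimation

Write $e_{B'}:=\sup_t|\widehat F_{B'}(t\mid\theta_0)-F(t\mid\theta_0)|$ for the calibration error.

**Theorem 1.** *If $F(\cdot\mid\theta_0)$ is continuous, then for every calibration sample,*

$$
\big|\mathbb P_{\mathcal D\mid\theta_0,C_{B'}}\big(\lambda(\mathcal D;\theta_0)\le C_{B'}\big)-\alpha\big|\le e_{B'}.
$$

*Hence the left-hand side tends to zero in probability, almost surely, or at rate $O_P((B')^{-r})$, whenever $e_{B'}$ does so in the same sense.*

This contains [1, Theorem 2]. It also gives [1, Theorem 1], provided that convergence is understood in the same sense in its hypothesis and its conclusion. We do not require $\widehat F_{B'}(C_{B'}\mid\theta_0)=\alpha$, an identity that is used in [1] and can fail for step-function estimators.

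### 3.2. Power of BFF

The first two assumptions concern the odds and the exact statistic.

**Assumption 1 (Bounded odds).** *There is $M<\infty$ such that $0\le\mathbb O,\widehat{\mathbb O}\le M$.*

**Assumption 2 (Lipschitz distribution function).** *For all $\theta,\theta_0\in\Theta$, the distribution function of $\tau(\mathcal D;\theta_0)$ under $\mathcal D\sim F_\theta$ is $C_L$-Lipschitz.*

The third is needed only to express the bound in terms of $B$.

**Assumption 3 (Rate of the classifier).** *There are constants $\gamma,\kappa,d>0$ and a measure $H$ such that $G\times\pi\le\gamma H$ and*

$$
\mathbb E_{\mathcal T}\int(\widehat\eta-\eta)^2\,dH=O\big(B^{-\kappa/(\kappa+d)}\big).
$$

These are Assumptions 5–8 of [1], except that we do not need the odds to be bounded away from zero. For a true parameter $\theta$ and a realized training sample $T$, define the average probability of disagreement

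$$
\delta_\theta(T):=\int\mathbb P_{\mathcal D\mid\theta,T}\big(\phi_{\theta_0}\ne\widehat\phi_{\theta_0}\big)\,d\pi(\theta_0).
$$

**Theorem 2.** *Under Assumptions 1 and 2, for every $c$, $\theta$ and $T$,*

$$
\delta_\theta(T)^3\le 12\,M C_L^2\,L. \tag{2}
$$

*In particular, for every $\epsilon>0$,*

$$
\delta_\theta(T)\le\frac{MC_L\sqrt L}{\epsilon}+\epsilon. \tag{3}
$$

*If Assumption 3 also holds, there is $K'>0$ such that, for every $c$, $\theta$ and $B$,*

$$
\mathbb E_{\mathcal T}\big[\delta_\theta(\mathcal T)\big]\le K'B^{-\kappa/(3(\kappa+d))}. \tag{4}
$$

Equation 3 is [1, Theorem 5] with the first term halved. Equation 4 is [1, Theorem 6] with 3 in place of 4 in the exponent. The same improvement carries over to [1, Corollary 2].

**Corollary 1.** *Under Assumptions 1–3, for every $\theta\in\Theta$,*

$$
\int\mathbb P_{\mathcal D,\mathcal T\mid\theta}(\widehat\phi_{\theta_0}=1)\,d\pi(\theta_0)\ \ge\ \int\mathbb P_{\mathcal D\mid\theta}(\phi_{\theta_0}=1)\,d\pi(\theta_0)-K'B^{-\kappa/(3(\kappa+d))}.
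$$

The corollary in [1] is printed with $d\theta_0$. We read this as $d\pi(\theta_0)$, the measure in the theorem from which it is deduced. If $\pi$ has a Lebesgue density bounded below by $b>0$, our proof also gives the Lebesgue version, with constant $K'/b$.

## 4. Examples

The following examples show that the two theorems cannot be strengthened in the obvious ways. Neither is needed for the proofs.

### 4.1. Gaussian Location Model: Failure of Almost Sure Validity

Theorem 1 of [1] assumes that $e_{B'}\to0$ in probability and concludes that the type I error tends to $\alpha$ almost surely. Its proof treats convergence in probability to a constant as implying almost sure convergence.

Let $X\sim N(\theta,1)$ and $\lambda(X;\theta_0)=2\Phi(-|X-\theta_0|)$, where $\Phi$ is the standard normal distribution function. The statistic is uniform on $(0,1)$ under every null, so the calibration values $\lambda_i=\lambda(X_i;\theta_i)$ are i.i.d. uniform. Let $\widehat F_{B'}(\cdot\mid\theta_0)$ be the empirical distribution function of $\lambda_1,\dots,\lambda_{B'}$, except on the event $E_{B'}=\{\lambda_{B'}\le1/B'\}$, where we use the point mass at $\lambda_{B'}$.

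Since $\mathbb P(E_{B'})=1/B'\to0$, the Glivenko–Cantelli theorem gives $e_{B'}\to0$ in probability. The events $E_{B'}$ are independent and their probabilities have infinite sum. By the second Borel–Cantelli lemma, infinitely many of them occur almost surely. On $E_{B'}$ the type I error equals $\lambda_{B'}\le1/B'$. Its lower limit is therefore almost surely $0$, rather than $\alpha$.

### 4.2. Sawtooth Model: Sharpness of the Disagreement Bound

Let $\pi$ be uniform on $\Theta=[0,1)$ and fix $0<a<1$. Let $F_\theta$ have density $1-a+2a\{x-\theta\}$ on $[0,1)$, where $\{\cdot\}$ denotes the fractional part. Then $G$ is uniform and $\mathbb O(x;\theta)$ equals this density.

If either argument of $\mathbb O$ is fixed and the other is uniform, then $\mathbb O$ is uniform on $[1-a,1+a)$. Since $F_\theta\le(1+a)G$, we may take $M=1+a$ and $C_L=(1+a)/(2a)$. Set $c=1$ and, for $0<h<a$, define

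$$
\widehat{\mathbb O}=\begin{cases}1&\text{if }1-h\le\mathbb O<1,\\ 1-h^2&\text{if }1\le\mathbb O\le1+h,\\ \mathbb O&\text{otherwise.}\end{cases}
$$

Both odds functions take values in $[1-a,1+a]$, and the tests disagree exactly in the first two cases. Thus, for every $\theta$,

$$
\delta_\theta=\frac ha,\qquad L=\frac1{2a}\int_0^h\big(u^2+(u+h^2)^2\big)\,du=\frac{h^3}{3a}\Big(1+\tfrac32h+\tfrac32h^2\Big).
$$

The right-hand side of Equation 2 is $(1+a)^3(1+\frac32h+\frac32h^2)$ times the left-hand side. Letting $h\to0$ shows that the exponent 3 is optimal. Letting $a\to0$ afterwards shows that the constant 12 is optimal.

Now take $h=\frac a2B^{-\kappa/(3(\kappa+d))}$ and $H=G\times\pi$. Assumption 3 holds because $|\widehat\eta-\eta|\le|\widehat{\mathbb O}-\mathbb O|$, while $\delta_\theta=\frac12B^{-\kappa/(3(\kappa+d))}$. Hence the assumptions of [1] imply no faster rate than Equation 4, although particular classifiers may do better.

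## 5. Conclusions and Discussion

**Validity.** The error in the level is bounded by the calibration error, sample by sample. It therefore inherits the mode and rate of convergence of the quantile regression. Almost sure validity requires more than consistency in probability.

**Power.** The three trials explain the cube root. One trial supplies an estimation error, and each of the other two contributes one power of it. Three simultaneous disagreements are thus controlled by a squared error, which is what the loss $L$ measures. The proof in [1] passes through the mean absolute error first, and this step leads to the fourth root.

### 5.1. Related Work

**Thresholds of approximate random variables.** Suppose that $U$ has a density bounded by $C_L$, that $V$ is any random variable, and that $\delta=\mathbb P(\mathbb I(U<c)\ne\mathbb I(V<c))$. Avikainen [3, Theorem 3.4 and Equation 3.2] proved moment bounds that include

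$$
\delta^3\le12\,C_L^2\,\mathbb E(U-V)^2.
$$

His proof uses the non-increasing rearrangement of $U$ and an extremal set on each side of the cutoff. Taguchi [4] extends that method to Hölder distribution functions. Section 4.2 adapts Avikainen's sharpness example to odds functions.

The simplest earlier proof we know of such a bound is by Giles and Xia [5, Proposition 5.3], and it is also short. It introduces an auxiliary threshold, splits the event of disagreement in two, applies Markov's inequality, and minimizes over the threshold by differentiation. For second moments this gives the constant 27. The argument by three trials needs none of these steps and gives the sharp constant 12. We are not aware of an earlier proof by this route, or of an application of these bounds to BFF.

**Plug-in classification and symmetry.** Two threshold rules can differ only where the estimation error is at least the distance to the threshold. This observation is standard in classification under margin conditions; see Audibert and Tsybakov [6, Equation 1.8]. Selecting the largest of several exchangeable copies is also a classical device, familiar from rank tests and conformal prediction.

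**Calibration in likelihood-free inference.** Theorem 1 follows the argument of [1], with the usual quantile inequalities in place of an equality. Coverage guarantees for specific calibration methods are developed in [7, 8], and Zhao [9] studies finite simulation budgets in the presence of nuisance parameters.

## Appendix A: Proofs

**Proof of Theorem 1.** We suppress $\theta_0$. The type I error equals $F(C_{B'})$. By the continuity of $F$ and the definition of $C_{B'}$,

$$
F(C_{B'})-e_{B'}\le\widehat F_{B'}(C_{B'}-)\le\alpha\le\widehat F_{B'}(C_{B'})\le F(C_{B'})+e_{B'}.\qquad\blacksquare
$$

**Proof of Theorem 2.** Fix $\theta$ and $T$, and write $\delta=\delta_\theta(T)$. A *trial* draws $\theta_0\sim\pi$ and $\mathcal D\sim F_\theta$ independently, and records $\tau$, $\widehat\tau$ and the error $\Delta=|\widehat\tau-\tau|$. The tests disagree with probability $\delta$. When they do, $c$ lies between $\tau$ and $\widehat\tau$, so $|\tau-c|\le\Delta$.

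Run three independent trials. At least one has the largest error, so by symmetry

$$
\begin{aligned}
\delta^3&\le3\,\mathbb P\big(\text{the tests disagree in all three trials},\ \Delta_1\ge\max(\Delta_2,\Delta_3)\big)\\
&\le3\,\mathbb P\big(|\tau_2-c|\le\Delta_1,\ |\tau_3-c|\le\Delta_1\big)\\
&\le3\,\mathbb E\big[(2C_L\Delta_1)^2\big]\\
&\le12\,MC_L^2\,L.
\end{aligned}\tag{5}
$$

For the third line, condition on the first trial. Then $\tau_2$ and $\tau_3$ are independent, and by Assumption 2 each falls in $[c-\Delta_1,c+\Delta_1]$ with probability at most $2C_L\Delta_1$. The fourth line uses $F_\theta\le MG$, which follows from Equation 1 and Assumption 1. This proves Equation 2.

Since $F_\theta\le MG$ forces $M\ge1$, we have $\delta^4\le\delta^3\le(4MC_L\sqrt L)^2$. Expanding $(\delta-2\epsilon)^2\ge0$ now gives Equation 3:

$$
\delta\le\frac{\delta^2}{4\epsilon}+\epsilon\le\frac{MC_L\sqrt L}{\epsilon}+\epsilon.
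$$

Finally, let each trial also draw its own training sample. Equation 5 then holds with $\mathbb E_{\mathcal T}[\delta_\theta(\mathcal T)]$ and $\mathbb E_{\mathcal T}[L]$ in place of $\delta$ and $L$. The identity $\widehat{\mathbb O}-\mathbb O=(1+\widehat{\mathbb O})(1+\mathbb O)(\widehat\eta-\eta)$ and Assumptions 1 and 3 give

$$
\mathbb E_{\mathcal T}[L]\le(1+M)^4\,\gamma\;\mathbb E_{\mathcal T}\!\int(\widehat\eta-\eta)^2\,dH=O\big(B^{-\kappa/(\kappa+d)}\big).
$$

Taking cube roots proves Equation 4 for large $B$, with a constant free of $c$ and $\theta$. Because $\delta_\theta\le1$, enlarging $K'$ covers the remaining values of $B$. $\blacksquare$

**Proof of Corollary 1.** Integrate $\widehat\phi_{\theta_0}\ge\phi_{\theta_0}-\mathbb I(\phi_{\theta_0}\ne\widehat\phi_{\theta_0})$ over $\mathcal D$, $\mathcal T$ and $\theta_0$, and apply Equation 4. $\blacksquare$

## Appendix B: Other Normalizations

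**Biased labels.** Suppose that $\mathbb P(Y=1)=p\in(0,1)$, and put $\rho=p/(1-p)$. Then $\tau=\mathbb O/\rho$, $\widehat\tau=\widehat{\mathbb O}/\rho$ and $F_\theta\le(M/\rho)G$. The proof above gives Equations 2 and 3 with $M/\rho$ and $L/\rho^2$ in place of $M$ and $L$. Equation 4 and Corollary 1 change only through $K'$.

Some dependence on $p$ is unavoidable, here and in [1, Theorem 5]. Multiplying both odds functions of Section 4.2 by $\rho$ leaves the tests and $C_L$ unchanged, whereas $M\sqrt L\to0$ as $\rho\to0$.

**Estimated denominator.** Return to $p=1/2$, and suppose that the learned statistic is $\widehat{\mathbb O}/\widehat Z$, where $\widehat Z(\mathbf x)=\int\widehat{\mathbb O}(\mathbf x;\theta)\,d\pi(\theta)>0$. This statistic is below $c$ exactly when $V:=\widehat{\mathbb O}-c(\widehat Z-1)$ is below $c$.

Since $\widehat Z-1=\int(\widehat{\mathbb O}-\mathbb O)\,d\pi$ holds $G$-almost everywhere, the norm of $V-\mathbb O$ in $L^2(G\times\pi)$ is at most $(1+|c|)\sqrt L$. Applying Equation 5 with $V$ in place of $\widehat\tau$ gives Equations 2 and 3 with $(1+|c|)^2L$ in place of $L$. Equation 4 and Corollary 1 follow, with $K'$ now depending on $c$.
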